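# Necessary and sufficient conditions for normal confidence intervals based on regenerative sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the regeneration estimator of an integral with respect to the canonical measure, finite or infinite, of a regenerative sequence. The sum of the integrand over a cycle is assumed to be nonconstant, and its joint law with the cycle length is otherwise arbitrary. We prove that the studentized estimator is asymptotically standard normal if and only if the cycle sum has the correct mean and lies in the domain of attraction of the normal law, and the unfinished cycle is negligible in an explicit sense. With normalization by the square root of the number of regenerations alone, a normal limit exists if and only if the limiting tails are $o(x^{-2})$. When the studentized estimator is asymptotically standard normal, a deterministic normalization gives a nonzero limit if and only if the truncated mean of the cycle length is regularly varying. For absolutely convergent series estimated by a simple symmetric random walk, the criterion reduces to a condition on the tails of the series.

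*Keywords:* Regenerative sequence; improper target; Student statistic; domain of attraction; null recurrence; random walk

2020 Mathematics Subject Classification: Primary 60F05; Secondary 60K05, 65C05

## 1. Introduction

Let $\pi$ be a measure on a measurable space $(\mathsf S,\mathcal S)$, and suppose that $\lambda=\int f\,\mathrm d\pi$ is to be computed by simulation. When $\pi$ is a probability measure from which independent and identically distributed (i.i.d.) draws are available, one reports the sample mean with a Student interval. The scope of this procedure is known exactly. Giné, Götze, and Mason [10] proved that the Student statistic of a nondegenerate i.i.d. sample is asymptotically standard normal if and only if the observations are centered and lie in the domain of attraction of the normal law.

When $\pi(\mathsf S)=\infty$, Athreya and Roy [1] proposed replacing the i.i.d. sample by a regenerative sequence.

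**Definition 1.** An $\mathsf S$-valued sequence $\{X_n\}_{n\ge0}$ is *regenerative* if there are almost surely (a.s.) finite random times $0\le T_1<T_2<\cdots$ with the following property. Writing $\tau_i=T_{i+1}-T_i$, the *cycles* $(\tau_i;X_{T_i},\dots,X_{T_{i+1}-1})$, $i\ge1$, are i.i.d. and independent of $(T_1;X_j,\,j<T_1)$. The *canonical measure* $\pi(B)$ is the expected number of visits to $B$ in one cycle.

Put
$$
U_i=\sum_{j=T_i}^{T_{i+1}-1}f(X_j),\qquad N_n=\#\{i:T_i\le n\},\qquad \hat\lambda_n=\frac1{N_n}\sum_{j=0}^nf(X_j),
$$
and write $\tau=\tau_1$ and $U=U_1$. If $f$ is $\pi$-integrable then $\mathbb EU=\int f\,\mathrm d\pi$. The main theorem of Athreya and Roy [2] assumes that
$$
\mathbb P(\tau>x)\text{ is regularly varying of index }-\alpha,\ 0<\alpha<1,\qquad \mathbb E\Big(\sum_{j=T_1}^{T_2-1}|f(X_j)|\Big)^2<\infty. \tag{1}
$$
For nonconstant $U$, it concludes that $\sqrt{N_n}(\hat\lambda_n-\lambda)$ and its studentized version are asymptotically normal, and that a deterministic normalization leads to a mixture of normal laws. The proof uses Kasahara's theorem [15] on the independence of the Gaussian and stable limits. Fernández [9] gives another proof for atomic Markov chains under the same hypotheses. The related limit theorems of Chen [4] and of Karlsen and Tjøstheim [14] also assume regular variation.

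Converse results are known in other settings. For cycles of finite mean length and normalization by $\sqrt n$, Glynn and Whitt [11] showed that the usual moment conditions for the central limit theorem are necessary. In that setting the unfinished cycle never matters; see also Janson [13]. The theorem of [10] has been extended to triangular arrays by Mason [17] and, for arbitrary independent summands, by Li *et al.* [16]. These extensions require a nonrandom number of summands.

In this paper we find necessary and sufficient conditions for the normal limits of [2], with no assumption on the law of $\tau$. Given these conditions, we also characterize when a deterministic normalization exists. The main point is necessity, which faces three obstacles. First, $N_n$ need not be asymptotically deterministic, and it depends on the summands. Second, the unfinished cycle may be as large as the sum of the completed ones, and could conceivably compensate for their nonnormality. Third, large values of $U$ may occur only in cycles that are too long to be completed.

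The results are stated in Section 2, illustrated in Section 3, and proved in Section 4.

## 2. Main results

Throughout, $\{X_n\}$ is regenerative, $f$ is measurable and real valued, and **$U$ is not a.s. constant**. We allow $\lambda$ to be any real number and do not assume that $f$ is integrable. The letter $Z$ denotes an $N(0,1)$ variable.

At time $n$ there are $N_n-1$ completed cycles. Let
$$
\bar\lambda_n=\frac1{N_n-1}\sum_{i<N_n}U_i,\qquad s_n^2=\frac1{N_n-1}\sum_{i<N_n}(U_i-\bar\lambda_n)^2,
$$
$$
W_n=\sqrt{N_n}\,(\hat\lambda_n-\lambda),\qquad t_n=W_n/s_n .
$$
Undefined ratios are set to $0$. This convention is needed only on events of probability tending to $0$.

Our conditions involve only the law of one cycle. Let $F(m)=\sum_{j=0}^mf(X_{T_1+j})$ for $0\le m<\tau$, and define
$$
b_n=\frac{n}{\mathbb E(\tau\wedge n)},\qquad u_j=\sum_{k\ge0}\mathbb P(\tau_1+\dots+\tau_k=j),\qquad \ell(x)=\mathbb E[(U-\lambda)^2;|U-\lambda|\le x].
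$$

**Condition (A).** The function $\ell$ is slowly varying at infinity and $\mathbb EU=\lambda$.

This says that $U-\lambda$ is centered and in the domain of attraction of the normal law. Under (A), fix $a_n\to\infty$ with $b_n\ell(a_n)/a_n^2\to1$. If $\sigma^2=\operatorname{var}U<\infty$, one may take $a_n=\sigma\sqrt{b_n}$.

**Condition (B).** For every $\varepsilon>0$,
$$
\sum_{m=0}^nu_{n-m}\,\mathbb P\big(\tau>m,\ |F(m)|>\varepsilon a_n\big)\to0\quad\text{as }n\to\infty .
$$

**Theorem 1.** *The following statements are equivalent.*

(i) $t_n\xrightarrow{\rm D}Z$.

(ii) *For every $c>0$, the interval $\hat\lambda_n\pm cs_n/\sqrt{N_n}$ contains $\lambda$ with probability tending to $\mathbb P(|Z|\le c)$.*

(iii) *Conditions (A) and (B) hold.*

*In this case $b_ns_n^2/a_n^2\to1$ in probability. Moreover, $t_n$ and $N_n/b_n$ are asymptotically independent: for bounded continuous $\varphi$ and $\chi$,*
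$$
\mathbb E[\varphi(t_n)\chi(N_n/b_n)]-\mathbb E\varphi(Z)\,\mathbb E\chi(N_n/b_n)\to0 .
$$

For $\tau\equiv1$, the equivalence of (i) and (iii) is the theorem of [10]. Condition (B) can often be removed.

**Corollary 1.** (i) *$\sqrt{N_n}(\bar\lambda_n-\lambda)/s_n\xrightarrow{\rm D}Z$ if and only if (A) holds.*

(ii) *If $f\ge0$, or if $\mathbb E\tau<\infty$, then $t_n\xrightarrow{\rm D}Z$ if and only if (A) holds.*

(iii) *Let $M=\max_{m<\tau}|F(m)|$. If (A) holds and $x^2\mathbb P(M>x)=o(\ell(x))$, then (B) holds.*

In particular, the second half of (1) implies (A) and (B) with $\lambda=\int f\,\mathrm d\pi$.

For the statistic $W_n$, a tail bound is enough to force a normal limit.

**Theorem 2.** *The following statements are equivalent.*

(i) *$W_n\xrightarrow{\rm D}N(0,s^2)$ for some $0\le s<\infty$.*

(ii) $\displaystyle\liminf_{x\to\infty}\ x^2\limsup_{n\to\infty}\mathbb P(|W_n|>x)=0$.

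(iii) *$\mathbb EU=\lambda$, $\sigma^2=\operatorname{var}U<\infty$, and (B) holds.*

*In this case $s=\sigma$.*

Regular variation becomes relevant only when the normalization is required to be deterministic.

**Theorem 3.** *Assume (A) and (B). There are constants $c_n>0$ for which $c_n(\hat\lambda_n-\lambda)$ has a limit law other than the point mass at $0$ if and only if $b_n$ is regularly varying. Its index $\alpha$ then lies in $[0,1]$, and*
$$
\frac{b_n}{a_n}(\hat\lambda_n-\lambda)\xrightarrow{\rm D}\frac{Z}{\sqrt{L_\alpha}},
$$
*where $L_\alpha$ is independent of $Z$ and has the Mittag-Leffler law with moments*
$$
\mathbb EL_\alpha^r=\frac{r!}{\Gamma(2-\alpha)^r\,\Gamma(1+r\alpha)},\qquad r=1,2,\dots .
$$

Finally, let $\{X_n\}$ be the simple symmetric random walk (SSRW) on $\mathbb Z$ started at $0$, which regenerates at its visits to $0$. Its canonical measure is counting measure, and any weights can be absorbed into $f$. Theorem 2 of [2] assumes that $\sum_j|f(j)|\sqrt{|j|}<\infty$. The exact conditions are as follows.

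**Theorem 4.** *For the SSRW, suppose that $\sum_j|f(j)|<\infty$ and that $f(j)\neq0$ for some $j\ne0$. Let $\lambda=\sum_jf(j)$ and, for $r\ge1$, put*
$$
G(r)=\sum_{j\ge r}f(j),\qquad G(-r)=\sum_{j\le-r}f(j),\qquad \Sigma(x)=\sum_{1\le|r|\le x}G(r)^2 .
$$
*Then $U$ is nonconstant, and*

(i) *$t_n\xrightarrow{\rm D}Z$ if and only if $\Sigma$ is slowly varying;*

(ii) *$W_n$ has a centered normal limit if and only if $\Sigma(\infty)<\infty$.*

**Remark 1.** The variance estimator in [2] is $\sigma_n^2=N_n^{-1}\sum_{i\le N_n}U_i^2-\hat\lambda_n^2$. We use $s_n^2$ because $U_{N_n}$ need not be known at time $n$. Under (A) and (B), (6) below and the consistency of $\hat\lambda_n$ give $\sigma_n/s_n\to1$ in probability, so either estimator may then be used.

## 3. Examples

We first estimate $\sum_{j\ge1}j^{-\beta}$, $\beta>1$, with the SSRW. The case $\beta=2$ was studied in [2]. Here $G(r)\sim r^{1-\beta}/(\beta-1)$ as $r\to\infty$. By Theorems 1 and 4, the intervals have the right limiting coverage at all levels if and only if $\beta\ge3/2$. At $\beta=3/2$ the variance of $U$ is infinite and $\Sigma(x)\sim4\log x$.

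The second example shows that (B) cannot be omitted. Let $0<\alpha<1$ and $\mathbb P(\tau>m)=m^{-\alpha}$ for $m\ge1$. Take $T_1=0$, $\mathsf S=\mathbb R$, $f(x)=x$, and $\lambda=0$. Define a cycle by $F(m)=m^{\alpha/2}$ for $m\le\tau-2$, and let $U=F(\tau-1)$ be an independent fair sign.

Then (A) holds, $b_n\sim(1-\alpha)n^\alpha$, and $a_n=\sqrt{b_n}$. The sum of $|f|$ over a cycle is at most $2\tau^{\alpha/2}+1$, so it has all moments of order less than $2$. For $\varepsilon=1/2$ and large $n$, Lemma 1 below shows that the terms with $m\ge n/2$ in (B) contribute at least
$$
\mathbb P(\tau>n+1)\sum_{j\le n/2}u_j\ \ge\ (n+1)^{-\alpha}b_{\lfloor n/2\rfloor}\ \to\ (1-\alpha)2^{-\alpha}.
$$
Hence $t_n$ is not asymptotically standard normal, although $U$ is bounded and $\tau$ has a regularly varying tail.

In this example the unfinished cycle contributes at most $n^{\alpha/2}$ in absolute value. Lemma 1 and Corollary 1(i) therefore give $\limsup_n\mathbb P(|W_n|>x)=O(x^{-2})$. Thus Theorem 2(ii) cannot be weakened to a bound of this order.

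Lastly, let $\mathbb P(\tau=4^j)=2^{-j}$ for $j\ge1$, let $M$ be bounded, and let $\lambda=\mathbb EU$. The intervals are valid by Corollary 1. However, $\mathbb P(\tau>x)\asymp x^{-1/2}$ is not regularly varying, so by the monotone density theorem neither is $b_n$. By Theorem 3, no deterministic normalization gives a nonzero limit.

## 4. Proofs of results

Write $\xi_i=U_i-\lambda$ and $\xi=\xi_1$, and let $F_i$ be the analogue of $F$ for cycle $i$. Put
$$
S_k=\sum_{i\le k}\xi_i,\qquad V_k^2=\sum_{i\le k}\xi_i^2,\qquad D_k^2=V_k^2-\frac{S_k^2}{k},\qquad \Theta_k=\sum_{i\le k}\tau_i ,
$$
$$
\kappa_n=\max\{k\ge0:\Theta_k\le n\},\qquad R_n=F_{\kappa_n+1}(n-\Theta_{\kappa_n}),\qquad H_n=S_{\kappa_n}+R_n .
$$
We have $\kappa_n\to\infty$ a.s. Since $U$ is nonconstant, also $D_k^2\ge\frac12\sum_{i\le k/2}(U_{2i}-U_{2i-1})^2\to\infty$ a.s. Decomposing according to the value of $\Theta_{\kappa_n}$ shows that the sum in (B) equals $\mathbb P(|R_n|>\varepsilon a_n)$.

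Let $\xi_0=\sum_{j<T_1}f(X_j)-\lambda$ and $n'=n-T_1$. For $n\ge T_2$,
$$
N_n=\kappa_{n'}+1,\qquad W_n=\frac{\xi_0+H_{n'}}{\sqrt{\kappa_{n'}+1}},\qquad s_n=\frac{D_{\kappa_{n'}}}{\sqrt{\kappa_{n'}}}. \tag{2}
$$
The time $T_1$ is independent of the cycles. Hence distributional limits for functions of the cycles remain valid when $n$ is replaced by $n'$. In the other direction, fix $d$ with $\mathbb P(T_1=d)>0$. For $x>0$, (2) gives
$$
\mathbb P(T_1=d)\limsup_n\mathbb P(|H_n|>2xD_{\kappa_n})\le\limsup_n\mathbb P(|t_n|>x). \tag{3}
$$
In the same way, tightness of $W_n$ implies tightness of $H_n/\sqrt{\kappa_n+1}$.

We use the following classical facts [8, Sections VIII.9 and XVII.5]. Condition (A) holds if and only if $S_k/d_k\xrightarrow{\rm D}Z$ for some constants $d_k>0$. In that case $k\ell(d_k)/d_k^2\to1$ and
$$
x^2\mathbb P(|\xi|>x)+x\,\mathbb E[|\xi|;|\xi|>x]=o(\ell(x))\quad\text{as }x\to\infty. \tag{4}
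$$

Four lemmas precede the proofs of the theorems. The first collects standard renewal facts. The bounds on the renewal function appear in Erickson [6].

**Lemma 1.** (i) *The sequence $b_n$ is nondecreasing and tends to $\infty$, and $b_n/n$ is nonincreasing. Moreover,*
$$
\mathbb P(\kappa_n<k)\le k/b_n,\qquad b_n\le\mathbb E(\kappa_n+1)=\sum_{j\le n}u_j\le2b_n ,
$$
*and $\{\kappa_n/b_n\}$ is uniformly integrable.*

(ii) *Let $0<z<1$, and let $\nu$ be independent of the sequence and its regeneration times, with $\mathbb P(\nu\ge n)=z^n$ for $n\ge0$. Put $p=p(z)=\mathbb E(1-z^\tau)$. Then*
$$
\mathbb P(\kappa_\nu=k,\ \xi_1\in B_1,\dots,\xi_k\in B_k)=p\prod_{i\le k}\mathbb E[z^\tau;\xi\in B_i]. \tag{5}
$$

*Proof.* The statements about $b_n$ follow from $1/b_n=\mathbb E[(\tau/n)\wedge1]$. If $\kappa_n<k$ then $\sum_{i\le k}(\tau_i\wedge n)\ge n$, and Markov's inequality applies. The sum $\sum_{i\le\kappa_n+1}(\tau_i\wedge n)$ lies in $[n,2n]$, so Wald's identity gives the bounds on the mean. For $k=\lceil4b_n\rceil$ we have $\mathbb P(\kappa_n\ge jk)\le\mathbb P(\kappa_n\ge k)^j\le2^{-j}$, which gives uniform integrability. Finally, given the cycles, the event $\{\kappa_\nu=k\}$ has probability $z^{\Theta_k}(1-z^{\tau_{k+1}})$. This proves (5). ∎

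The next lemma identifies a limit by a change of measure, in the spirit of Le Cam's third lemma. The tilt is large enough to shift the normalized sum, but too small to change the limit law of $\kappa_n/b_n$.

**Lemma 2.** *Under (A), $D_{\kappa_n}^2/a_n^2-\kappa_n/b_n\to0$ in probability. Every subsequential limit of the tight sequence $(S_{\kappa_n}/D_{\kappa_n},\kappa_n/b_n)$ has the form $(Z,L)$, with $0<L<\infty$ a.s. and $L$ independent of $Z$.*

*Proof.* By (4), we can choose $\varepsilon_n\to0$ so slowly that
$$
b_n\mathbb P(|\xi|>\varepsilon_na_n)\to0,\qquad \frac{b_n}{a_n}\mathbb E[|\xi|;|\xi|>\varepsilon_na_n]\to0,\qquad\frac{b_n\ell(\varepsilon_na_n)}{a_n^2}\to1 .
$$
Let $\eta_i$ be $a_n^{-1}\xi_i\mathbf 1\{|\xi_i|\le\varepsilon_na_n\}$ minus its mean. Then $|\eta_i|\le2\varepsilon_n$ and $b_n\mathbb E\eta_1^2\to1$. For fixed $C$, Kolmogorov's maximal inequality gives, uniformly in $k\le Cb_n+1$,
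$$
\frac{S_k}{a_n}=\sum_{i\le k}\eta_i+o_{\mathbb P}(1)=O_{\mathbb P}(1),\qquad
\sum_{i\le k}\eta_i^2=\frac k{b_n}+o_{\mathbb P}(1),\qquad \frac{V_k^2}{a_n^2}=\frac k{b_n}+o_{\mathbb P}(1). \tag{6}
$$
Together with Lemma 1, this proves the first assertion and tightness. Pass to a subsequence along which $(S_{\kappa_n}/a_n,\kappa_n/b_n)\xrightarrow{\rm D}(Y,L)$. Lemma 1 gives $0<L<\infty$ a.s.

Fix $\theta\in\mathbb R$ and put $\delta_n=2|\theta|\varepsilon_n$. For large $n$, let $\tilde{\mathbb P}_n$ make the cycles i.i.d., each with density $1+\theta\eta_i$ relative to its original law. Each of the two cycle laws dominates $1-\delta_n$ times the other. A sequence with either law can therefore be built by marking cycles independently with probability $1-\delta_n$ and drawing the marked cycles from the other law.

Let $0<s<t$. With probability tending to $1$, at least $\lceil sb_n\rceil$ of the first $\lceil tb_n\rceil$ cycles are marked. Deleting cycles decreases their total length, so
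$$
\tilde{\mathbb P}_n(\kappa_n\ge tb_n)\le\mathbb P(\kappa_n\ge sb_n)+o(1),
$$
and the same holds with the two measures interchanged. Hence $\kappa_n/b_n\xrightarrow{\rm D}L$ under $\tilde{\mathbb P}_n$ as well.

Let $\Pi_k=\prod_{i\le k}(1+\theta\eta_i)$, and let $\chi$ be continuous with compact support in $[0,C)$. Since $\kappa_n+1$ is a bounded stopping time,
$$
\mathbb E[\Pi_{\kappa_n+1}\chi(\kappa_n/b_n)]=\tilde{\mathbb E}_n\chi(\kappa_n/b_n)\to\mathbb E\chi(L).
$$
The variables on the left are bounded in $L^2$, because $\Pi$ is a martingale and
$$
\mathbb E\Pi_{\lceil Cb_n\rceil}^2=(1+\theta^2\mathbb E\eta_1^2)^{\lceil Cb_n\rceil}=O(1).
$$
By (6) and an expansion of the logarithm, they converge in law to $e^{\theta Y-\theta^2L/2}\chi(L)$. As $C$ and $\chi$ are arbitrary, $\mathbb E[e^{\theta Y}\mid L]=e^{\theta^2L/2}$ a.s., simultaneously for all rational $\theta$. Thus $Y$ is $N(0,L)$ given $L$, and $Y/\sqrt L$ is standard normal and independent of $L$. ∎

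The third lemma needs no moment assumption. We restart the sequence shortly before its unfinished cycle. A nonnegligible $R_n$ would then be divided by a small denominator, and this would produce heavy tails.

**Lemma 3.** *Let $\psi(x)=\limsup_n\mathbb P(|H_n|>xD_{\kappa_n})$. If $\liminf_{x\to\infty}x^2\psi(x)=0$, then $R_n/D_{\kappa_n}\to0$ in probability.*

*Proof.* Fix $x\ge1$, $0<\gamma<1$, and $0<\delta\le\gamma/6$. Write $\kappa=\kappa_n$ and $m=\lceil\delta b_n\rceil$. Let $(D^{(j)})^2$ be the sum of squared deviations of $\xi_{jm+1},\dots,\xi_\kappa$ from their own mean, and define
$$
E_j=\{\kappa\ge(j+1)m,\ |S_\kappa-S_{jm}+R_n|>xD^{(j)}\},\qquad j\ge0 .
$$
Condition on the first $jm$ cycles. On $\{\kappa\ge jm\}$, the variables $S_\kappa-S_{jm}+R_n$ and $D^{(j)}$ are the values of $H_r$ and $D_{\kappa_r}$ computed from the later cycles, with $r=n-\Theta_{jm}$. The event $E_j$ requires $r\ge m$. Therefore
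$$
\mathbb P(E_j)\le\mathbb P(\kappa\ge jm)\sup_{r\ge m}\mathbb P(|H_r|>xD_{\kappa_r}).
$$
Since $\sum_{j\ge0}\mathbb P(\kappa\ge jm)\le1+\mathbb E\kappa/m\le1+2/\delta$,
$$
\limsup_n\mathbb P\Big(\bigcup_jE_j\Big)\le(1+2/\delta)\psi(x). \tag{7}
$$

Work on $\{\kappa\ge\gamma b_n\}$. Let $J=\lfloor\kappa/m\rfloor-1$ and $q=(\kappa-Jm)/\kappa$. For large $n$ we have $J\ge0$ and $q\le2m/\kappa\le3\delta/\gamma\le1/2$. Put
$$
\Delta=\sum_{Jm<i\le\kappa}\Big(\xi_i-\frac{S_\kappa}\kappa\Big),\qquad Q^2=\sum_{Jm<i\le\kappa}\Big(\xi_i-\frac{S_\kappa}\kappa\Big)^2\ge(D^{(J)})^2 .
$$
If neither $E_0$ nor $E_J$ occurs, then $|S_\kappa+R_n|\le xD_\kappa$ and $|\Delta+qS_\kappa+R_n|\le xQ$. Eliminating $S_\kappa$ gives
$$
|R_n|\le2(xQ+|\Delta|+qxD_\kappa). \tag{8}
$$

The event $\{\kappa=k\}$ is invariant under permutations of the first $k$ cycles. So, given $\kappa$ and the unordered values $\xi_1,\dots,\xi_\kappa$, the last $q\kappa$ values form a sample without replacement. The conditional mean of $Q^2$ is thus $qD_\kappa^2$, and that of $\Delta^2$ is at most $qD_\kappa^2$. It follows that the right-hand side of (8) has conditional mean at most $6x\sqrt q\,D_\kappa$.

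By Markov's inequality, (7), and Lemma 1, for every $\varepsilon>0$,
$$
\limsup_n\mathbb P(|R_n|>\varepsilon D_\kappa)\le\gamma+(1+2/\delta)\psi(x)+\frac{6x}{\varepsilon}\sqrt{\frac{3\delta}\gamma}.
$$
Take $\delta=c/x^2$, and let $x\to\infty$ along a sequence on which $x^2\psi(x)\to0$. The bound becomes $\gamma+6\varepsilon^{-1}\sqrt{3c/\gamma}$. Now let $c\to0$ and then $\gamma\to0$. ∎

The last lemma is the converse for the completed cycles. By (5), a geometric horizon makes the number of summands independent of their values, at the cost of weighting their law by $z^\tau$. The comparison of second and fourth moments in Step 3 is the idea of [10], which was applied to infinitely divisible limits in [17]. Step 4 removes the weight.

**Lemma 4.** *Let $\nu$ be as in Lemma 1(ii). If $|S_{\kappa_\nu}|/V_{\kappa_\nu}\xrightarrow{\rm D}|Z|$ as $z\uparrow1$, then (A) holds.*

*Proof.* The function $p(z)$ is continuous and decreases strictly to $0$. For $z$ near $1$ we have $\mathbb E[z^\tau;\xi\ne0]>p$, so there is an $a=a(z)>0$ such that
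$$
\mathbb E\Big[z^\tau\frac{\xi^2}{a^2+\xi^2}\Big]=p. \tag{9}
$$
Define
$$
\Lambda_z(\mathrm dx)=p^{-1}\mathbb E[z^\tau;\xi/a\in\mathrm dx],\qquad \rho_z(\mathrm dx)=\frac{x^2}{1+x^2}\Lambda_z(\mathrm dx),\qquad \beta_z=\int\frac{x}{1+x^2}\Lambda_z(\mathrm dx).
$$
By (9), $\rho_z$ is a probability measure. By (5), the points $\xi_i/a$, $i\le\kappa_\nu$, have the law of a Poisson process with random intensity $\mathcal E\Lambda_z$, where $\mathcal E$ is standard exponential. We use this representation.

Let $A_z$ be the sum of the points and $B_z^2$ the sum of their squares. By hypothesis, $|A_z|/B_z\xrightarrow{\rm D}|Z|$. Let $A_z[c]$ and $B_z[c]^2$ be the corresponding sums over the points in $[-c,c]$.

*Step 1: $\beta_z$ is bounded as $z\uparrow1$.* Suppose that $c=c_z$ satisfies $\Lambda_z(|x|>c)\le C$. Given $\mathcal E$ and the points in $[-c,c]$, there are no other points with probability at least $e^{-C\mathcal E}$. Hence
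$$
\mathbb E\big[e^{-C\mathcal E};|A_z[c]|>yB_z[c]\big]\le\mathbb P(|A_z|>yB_z),
$$
and consequently
$$
\lim_{y\to\infty}\limsup_{z}\mathbb P(|A_z[c]|>yB_z[c])=0. \tag{10}
$$
Take $c=1$. Then $\Lambda_z(|x|>1)\le2$ and $\mathbb EB_z[1]^2\le2$, so $A_z[1]$ is tight. Also, $A_z[1]-\mathcal E\int_{|x|\le1}x\,\mathrm d\Lambda_z$ has second moment at most $2$. Thus $\int_{|x|\le1}x\,\mathrm d\Lambda_z$ is bounded. It differs from $\beta_z$ by at most $1$.

In Steps 2 and 3 we work along a sequence $z\uparrow1$ for which $\beta_z\to\beta\in\mathbb R$ and $\rho_z\to\rho$ weakly on $[-\infty,\infty]$. Every sequence has such a subsequence.

*Step 2: $\rho\{\pm\infty\}=0$ and $\int x^{-2}\,\mathrm d\rho=\infty$, where $0^{-2}=\infty$.* We first show that there are no thresholds $c=c_z$ such that
$$
\Lambda_z(|x|>c)\to\omega\in(0,\infty),\qquad c^{-2}\int_{|x|\le c}x^2\,\mathrm d\Lambda_z\to0. \tag{11}
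$$
Indeed, (11) gives $B_z[c]/c\to0$ in probability, and then (10) gives $A_z[c]/c\to0$ in probability. With probability tending to $\omega/(1+\omega)^2$, exactly one point lies outside $[-c,c]$. On that event $|A_z|/B_z=1+o_{\mathbb P}(1)$. This contradicts $\mathbb P(|Z|=1)=0$.

For fixed $c>0$ with $\rho\{\pm c\}=0$, the two quantities in (11) converge to
$$
\int_{|x|>c}(1+x^{-2})\,\mathrm d\rho\qquad\text{and}\qquad c^{-2}\int_{|x|\le c}(1+x^2)\,\mathrm d\rho .
$$
As $c\to\infty$, these tend to $\rho\{\pm\infty\}$ and $0$, respectively. If $\int x^{-2}\mathrm d\rho<\infty$, then as $c\to0$ they tend to $1+\int x^{-2}\mathrm d\rho$ and $0$. If either claim of Step 2 failed, a diagonal choice of $c_z$ would therefore give (11).

*Step 3: $\rho$ is the point mass at $0$, and $\beta=0$.* For $\theta\in\mathbb R$ and $u\ge0$,
$$
\mathbb Ee^{\mathrm i\theta A_z-uB_z^2}=\Big(1+\int(1-e^{\mathrm i\theta x-ux^2})\,\mathrm d\Lambda_z\Big)^{-1}\to\frac1{1+\Psi(\theta,u)},
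$$
where
$$
\Psi(\theta,u)=-\mathrm i\theta\beta+\int_{\mathbb R}\Big(1-e^{\mathrm i\theta x-ux^2}+\frac{\mathrm i\theta x}{1+x^2}\Big)\frac{1+x^2}{x^2}\,\rho(\mathrm dx).
$$
The integrand is given the value $\theta^2/2+u$ at $x=0$, which makes it bounded and continuous. By the continuity theorem, $(A_z,B_z)$ converges in law to a pair $(A,B)$ with this transform. Step 2 shows that $\Psi(0,u)\to\infty$ as $u\to\infty$, so $B>0$ a.s. Hence $|A|/B$ has the law of $|Z|$. In particular, $\mathbb E[A^4e^{-uB^2}]<\infty$ for $u>0$.

For $u>0$, put $h(u)=1+\Psi(0,u)$ and
$$
m_1(u)=\beta+\int\frac{(1+x^2)e^{-ux^2}-1}{x}\,\mathrm d\rho,\qquad m_j(u)=\int x^{j-2}(1+x^2)e^{-ux^2}\,\mathrm d\rho\quad(j\ge2),
$$
with the first integrand equal to $0$ at $0$. Then $h'=m_2$, $m_1'=-m_3$, $m_2'=-m_4$, and
$$
1+\Psi(\theta,u)=h-\sum_{j=1}^4m_j\frac{(\mathrm i\theta)^j}{j!}+O(|\theta|^5).
$$
Differentiating the transform gives
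$$
\mathbb E[A^2e^{-uB^2}]=\frac{m_2}{h^2}+\frac{2m_1^2}{h^3},\qquad \mathbb E[B^2e^{-uB^2}]=\frac{m_2}{h^2}.
$$
Both left-hand sides integrate to $1$ over $u\in(0,\infty)$, since $\mathbb E(A/B)^2=1$. Thus $m_1\equiv0$, and hence $m_3\equiv0$. Further differentiation now gives
$$
\mathbb E[A^4e^{-uB^2}]=\frac{m_4}{h^2}+\frac{6m_2^2}{h^3},\qquad \mathbb E[B^4e^{-uB^2}]=\frac{m_4}{h^2}+\frac{2m_2^2}{h^3}.
$$
Subtract the first identity from three times the second, multiply by $u$, and integrate. This yields
$$
0=3-\mathbb E(A/B)^4=2\int_0^\infty\frac{u\,m_4(u)}{h(u)^2}\,\mathrm du .
$$
So $m_4\equiv0$. Therefore $\rho$ is the point mass at $0$, and $\beta=m_1=0$.

The limit is the same for all subsequences. Hence, as $z\uparrow1$, for all $\varepsilon>0$ and $\theta\in\mathbb R$,
$$
\mathbb E[z^\tau;|\xi|>\varepsilon a]=o(p),\qquad p^{-1}\mathbb E[z^\tau(1-e^{\mathrm i\theta\xi/a})]\to\theta^2/2. \tag{12}
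$$

*Step 4: removal of the weight.* Fix $K>1$. Choose $z'>z$ with $p(z')=p/K$, and put $a'=a(z')$. Apply (9) at $z'$ and split the expectation as follows, for a fixed $\delta>0$.

By (12) at $z'$, the event $\{|\xi|>\delta a'\}$ contributes $o(p)$. On its complement, write $(z')^\tau=((z')^\tau-z^\tau)+z^\tau$. The first term contributes at most $\delta^2p$. The second contributes $o(p)$ on $\{|\xi|>a\}$ by (12), and at most $2(a/a')^2p$ on $\{|\xi|\le a\}$ by (9). Thus
$$
1/K\le\delta^2+2(a/a')^2+o(1).
$$
Taking $\delta^2<1/K$ shows that $a'=O(a)$. Another application of (12) at $z'$ gives
$$
\mathbb P(|\xi|>\varepsilon a)\le\mathbb E[(z')^\tau;|\xi|>\varepsilon a]+\mathbb E[1-(z')^\tau]=o(p)+p/K .
$$
Since $K$ is arbitrary, $\mathbb P(|\xi|>\varepsilon a)=o(p)$ for every $\varepsilon>0$. Therefore
$$
p^{-1}\mathbb E\big[(1-z^\tau)\,|1-e^{\mathrm i\theta\xi/a}|\big]\le|\theta|\varepsilon+o(1),
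$$
and the second limit in (12) holds without the factor $z^\tau$. For large $k$, choose $z$ with $p(z)=1/k$ and set $d_k=a(z)$. Then $k\,\mathbb E(1-e^{\mathrm i\theta\xi/d_k})\to\theta^2/2$. Hence $S_k/d_k\xrightarrow{\rm D}Z$, which is (A). ∎

*Proof of Theorem 1.* Under (A), Lemma 2 shows that $D_{\kappa_n}/a_n$ is bounded away from $0$ and $\infty$ in probability. Consequently, under (A),
$$
\text{(B)}\iff R_n/D_{\kappa_n}\to0\text{ in probability}. \tag{13}
$$
For fixed $d$, Lemma 1 gives $b_{n-d}\sim b_n$. Also $a_{n-d}\sim a_n$, because $x^2/\ell(x)$ is regularly varying of index $2$. Thus (2), (13), and Lemma 2 show that (iii) implies (i) and the final assertions of the theorem. Clearly (i) implies (ii).

Now assume (ii), that is, $|t_n|\xrightarrow{\rm D}|Z|$. By (3) and Lemma 3, $R_n/D_{\kappa_n}\to0$ in probability. Then (2) gives $|S_{\kappa_{n'}}|/D_{\kappa_{n'}}\xrightarrow{\rm D}|Z|$. Since $V_k^2/D_k^2=1+S_k^2/(kD_k^2)$, we obtain
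$$
|S_{\kappa_{n'}}|/V_{\kappa_{n'}}\xrightarrow{\rm D}|Z|. \tag{14}
$$
This remains true when $n$ is replaced by $\nu$ and $z\uparrow1$. The event $\{\nu\ge T_1\}$ has probability tending to $1$. Given that event, $\nu-T_1$ has the law of $\nu$ and is independent of the cycles. Lemma 4 therefore gives (A), and (13) gives (B). ∎

*Proof of Corollary 1.* In (i), sufficiency follows from Lemma 2. Conversely, the assumed convergence implies (14), from which (A) was just deduced.

By Lemma 1,
$$
\mathbb P(|R_n|>\varepsilon a_n)\le2b_n\mathbb P(M>\varepsilon a_n), \tag{15}
$$
which proves (iii). If $f\ge0$ then $M=U$, so (4) and (iii) show that (A) implies (B). If $\mathbb E\tau<\infty$, then (B) follows from $u_j\le1$ and dominated convergence, because $\sum_m\mathbb P(\tau>m)<\infty$. This proves (ii). ∎

*Proof of Theorem 2.* Under (iii), $s_n\to\sigma$ a.s., so Theorem 1 gives (i) with $s=\sigma$. Clearly (i) implies (ii).

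Assume (ii). Then $W_n$ is tight, and so is $H_n/\sqrt{b_n}$ by the observation after (3) and Lemma 1. As $b_n$ is nondecreasing, there is an $x$ such that $\mathbb P(|H_r|>x\sqrt{b_n})\le1/8$ for all $n\ge1$ and $0\le r\le n$.

Let $k=\lfloor b_n/4\rfloor$. The event $\{\Theta_k\le n\}$ has probability at least $3/4$. On it, $S_k=H_n-H'_{n-\Theta_k}$, where $H'$ is the copy of $H$ built from the cycles after the $k$th. Hence $\mathbb P(|S_k|\le2x\sqrt{b_n})\ge1/2$. Thus, for some $C$,
$$
\mathbb P(|S_k|\le C\sqrt k)\ge1/2\quad\text{for infinitely many }k. \tag{16}
$$
Esseen's inequality [7] states that, for an absolute constant $C_0$ and all $y>0$,
$$
\mathbb P(|S_k|\le y)\le C_0\,y\,\big(k\,\mathbb E[(\xi_1-\xi_2)^2\wedge y^2]\big)^{-1/2}.
$$
Taking $y=C\sqrt k$ and using (16) gives $\mathbb E(\xi_1-\xi_2)^2<\infty$, so $\mathbb E\xi^2<\infty$. The law of large numbers and (16) then give $\mathbb E\xi=0$.

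Now $s_n\to\sigma\in(0,\infty)$ a.s., so the tail condition (ii) also holds for $t_n$. By (3), Lemma 3, and (13), condition (B) holds. ∎

*Proof of Theorem 3.* We reduce the question to convergence of $N_n$ and then follow the Darling–Kac theory [5], [3, Section 8.11]. We include the argument because constant limits of the normalized count must also be covered.

By Theorem 1, along any subsequence on which $N_n/b_n\xrightarrow{\rm D}L$,
$$
(b_n/a_n)(\hat\lambda_n-\lambda)\xrightarrow{\rm D}Z/\sqrt L, \tag{17}
$$
where $0<L<\infty$ is independent of $Z$. Write $z=e^{-s}$ and realize $\nu$ as $\lfloor\mathcal E/s\rfloor$, with $\mathcal E$ an independent standard exponential variable. Note that
$$
p=(1-z)\sum_{j\ge0}\mathbb P(\tau>j)z^j,\qquad \mathbb E(\tau\wedge n)=\sum_{j<n}\mathbb P(\tau>j).
$$
By Karamata's Tauberian theorem [3, Corollary 1.7.3], $b_n$ is regularly varying of index $\alpha\in[0,1]$ if and only if $1/p$ is so as a function of $1/s$. In that case $p\sim\Gamma(2-\alpha)/b_{\lfloor1/s\rfloor}$. No other index is possible, since $1\le b_n\le n$.

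Suppose that $b_n$ is regularly varying. By (5), for each integer $r\ge1$,
$$
(1-z)\sum_nz^n\,\mathbb E\kappa_n^r=\mathbb E\kappa_\nu^r\sim r!/p^r .
$$
Since $\mathbb E\kappa_n^r$ is monotone in $n$, the same Tauberian theorem gives $\mathbb E(\kappa_n/b_n)^r\to\mathbb EL_\alpha^r$. These moments determine the law. Hence $N_n/b_n\xrightarrow{\rm D}L_\alpha$, and (17) gives the stated limit.

Conversely, suppose that $c_n(\hat\lambda_n-\lambda)\xrightarrow{\rm D}Y$, where $Y$ is not a.s. zero. By (17), the numbers $\gamma_n=c_na_n/b_n$ stay in a compact subset of $(0,\infty)$. Every subsequential limit $(\gamma,L)$ of $(\gamma_n,N_n/b_n)$ satisfies
$$
\mathbb Ee^{\mathrm i\theta Y}=\mathbb E\exp(-\theta^2\gamma^2/(2L)),
$$
which determines the law of $L/\gamma^2$. Thus $N_n/(\gamma_n^2b_n)$ converges in law. Put $e_n=\mathbb EN_n$. By uniform integrability, $e_n\asymp b_n$ and $N_n/e_n\xrightarrow{\rm D}L^*$ for some $0<L^*<\infty$.

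The functions $\phi_s(y)=p\,e_{\lfloor y/s\rfloor}$ are nondecreasing. Since $p\asymp s\,\mathbb E(\tau\wedge s^{-1})$, Lemma 1 shows that for each $y>0$ they stay bounded away from $0$ and $\infty$ as $s\to0$. Let $\phi$ be a subsequential limit given by Helly's theorem. Conditioning on $\mathcal E$ gives $pN_\nu\xrightarrow{\rm D}\phi(\mathcal E)L^*$ along that subsequence, with independent factors. By (5), also $pN_\nu\xrightarrow{\rm D}\mathcal E$. Therefore
$$
\mathbb E[\phi(\mathcal E)^{\mathrm it}]\;\mathbb E[(L^*)^{\mathrm it}]=\Gamma(1+\mathrm it)\neq0,\qquad t\in\mathbb R .
$$
This determines the law of $\phi(\mathcal E)$, and hence determines the monotone function $\phi$ away from its jumps. So $\phi_s(y)\to\phi(y)\in(0,\infty)$ for all but countably many $y$. By the characterization theorem [3, Theorem 1.4.1], $e_n$ and $1/p$ are regularly varying. Hence so is $b_n$. ∎

*Proof of Theorem 4.* We use the branching structure of an excursion, due to Harris [12]. For $r\ge1$, let $Y_{\pm r}$ count the steps from $\pm(r-1)$ to $\pm r$ in the first cycle. The pair $(Y_1,Y_{-1})$ equals $(1,0)$ or $(0,1)$ with equal probability. On the side visited, these counts form a Galton–Watson process with geometric offspring of mean $1$ and variance $2$. The site $\pm r$ is visited $Y_{\pm r}+Y_{\pm(r+1)}$ times.

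Let $\mathcal G_h=\sigma(Y_r:1\le|r|\le h)$ and $\xi^{(h)}=\mathbb E[\xi\mid\mathcal G_h]$. Let $\mathsf H=\max_{j<\tau}|X_j|$. The event $\{\mathsf H\ge h\}$ belongs to $\mathcal G_h$ and has probability $1/h$, and $\xi^{(h)}=\xi$ off this event. With $\Delta_{\pm r}=Y_{\pm(r+1)}-Y_{\pm r}$ and $g_r=2G(r)-f(r)$,
$$
\xi^{(h)}=(G(1)-G(-1))(Y_1-Y_{-1})+\sum_{1\le|r|<h}g_r\Delta_r .
$$
The martingale differences satisfy $\mathbb E\Delta_r^2=1$ and $\mathbb E\Delta_r^4\le C\,\mathbb EY_r^2\le C'|r|$. Hence
$$
v(h):=\mathbb E(\xi^{(h)})^2=(G(1)-G(-1))^2+\sum_{1\le|r|<h}g_r^2 .
$$
Set $\xi^{(0)}=0$ and $v(0)=0$. The inequalities of Burkholder and Minkowski give
$$
\mathbb E(\xi^{(h')}-\xi^{(h)})^4\le Ch'\,(v(h')-v(h))^2,\qquad 0\le h<h'. \tag{18}
$$

Note that $g_{\pm r}=G(\pm r)+G(\pm(r+1))$ and $G(\pm r)\to0$. If all the $g_r$ vanished, then $G$ would vanish, and $f$ would vanish off $0$. Hence $\operatorname{var}U=v(\infty)>0$. Since $f$ is square summable, $\sqrt{v(h)}-2\sqrt{\Sigma(h)}$ is bounded. Thus $v(h)\asymp\Sigma(h)$ for large $h$, and $v$ is slowly varying if and only if $\Sigma$ is.

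By Theorems 1 and 2, it suffices to show that (A) implies slow variation of $v$, and that slow variation of $v$ implies (A) and (B). Let $S_k^{(h)}$ be the sum of the copies of $\xi^{(h)}$ over the first $k$ cycles. Then $\mathbb P(S_k\ne S_k^{(h)})\le k/h$.

Suppose that (A) holds, with $S_k/d_k\xrightarrow{\rm D}Z$. Chebyshev's inequality for $S_k^{(2k)}$ gives $\mathbb P(|S_k|\le2\sqrt{kv(2k)})\ge1/4$, so $d_k^2=O(kv(2k))$. Let $\zeta=\xi^{(2k)}-\xi^{(k)}$ and $w=\mathbb E\zeta^2=v(2k)-v(k)$. For every $\varepsilon>0$,
$$
\mathbb E|\zeta|\le2\,\mathbb E[|\xi|;\mathsf H\ge k]\le2\varepsilon d_k/k+2\,\mathbb E[|\xi|;|\xi|>\varepsilon d_k].
$$
By (4), $\mathbb E|\zeta|=o(d_k/k)$. Hölder's inequality and (18) give
$$
w^3\le(\mathbb E|\zeta|)^2\,\mathbb E\zeta^4\le2Ck\,(\mathbb E|\zeta|)^2w^2 .
$$
Hence $w=o(d_k^2/k)=o(v(2k))$. So $v(2k)\sim v(k)$, and the monotone function $v$ is slowly varying.

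Conversely, suppose that $v$ is slowly varying, and put $d_k^2=kv(k)$. Choose integers $h=o(k)$ and $h'$ with $h'/k\to\infty$ such that $v(h)\sim v(k)\sim v(h')$. Then $\mathbb P(S_k\ne S_k^{(h')})\to0$ and $\mathbb E(S_k^{(h')}-S_k^{(h)})^2=o(d_k^2)$. By (18), the fourth-moment Lyapunov ratio of $S_k^{(h)}$ is $O(h/k)$. Thus $S_k/d_k\xrightarrow{\rm D}Z$, which is (A), and we may take $a_n=d_{\lceil b_n\rceil}$.

By (15), condition (B) follows once $k\,\mathbb P(M>\varepsilon d_k)\to0$. A walk started at $x\ge1$ visits $y\ge1$ on average $2(x\wedge y)$ times before hitting $0$. Hence, for $1\le m<\tau$,
$$
\mathbb E[\xi\mid X_0,\dots,X_m]=F(m)-f(X_m)-\lambda+2\sum_{r=1}^{|X_m|}G(r\operatorname{sgn}X_m).
$$
With $M^*=\sup_m|\mathbb E[\xi\mid X_0,\dots,X_m]|$, it follows that
$$
M\le C+M^*+2\sum_{1\le|r|\le\mathsf H}|G(r)| .
$$
Doob's inequality gives $\mathbb P(M^*>2y)\le y^{-1}\mathbb E[|\xi|;|\xi|>y]$. By (4), $k\,\mathbb P(M^*>\varepsilon d_k)\to0$ for every $\varepsilon>0$. For $0<\delta<1<K$, the Cauchy–Schwarz inequality gives
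$$
\sum_{1\le|r|\le Kk}|G(r)|\le\sqrt{2\delta k\,\Sigma(k)}+\sqrt{2Kk\,(\Sigma(Kk)-\Sigma(\delta k))}.
$$
Since $\Sigma$ is slowly varying and $\delta$ is arbitrary, the left-hand side is $o(d_k)$. Therefore
$$
\limsup_kk\,\mathbb P(M>\varepsilon d_k)\le\limsup_kk\,\mathbb P(\mathsf H>Kk)\le1/K .
$$
Letting $K\to\infty$ proves (B). ∎

## References

[1] Athreya, K. B. and Roy, V. (2014). Monte Carlo methods for improper target distributions. *Electron. J. Statist.* **8**, 2664–2692.

[2] Athreya, K. B. and Roy, V. (2015). Estimation of integrals with respect to infinite measures using regenerative sequences. *J. Appl. Prob.* **52**, 1133–1145.

[3] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

[4] Chen, X. (2000). On the limit laws of the second order for additive functionals of Harris recurrent Markov chains. *Prob. Theory Relat. Fields* **116**, 89–123.

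[5] Darling, D. A. and Kac, M. (1957). On occupation times for Markoff processes. *Trans. Amer. Math. Soc.* **84**, 444–458.

[6] Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* **185**, 371–381.

[7] Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitsth.* **9**, 290–308.

[8] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn. John Wiley, New York.

[9] Fernández, C. (2024). Regenerative bootstrap for β-null recurrent Markov chains. arXiv:2407.05284.

[10] Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Prob.* **25**, 1514–1531.

[11] Glynn, P. W. and Whitt, W. (2002). Necessary conditions in limit theorems for cumulative processes. *Stoch. Process. Appl.* **98**, 199–209.

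[12] Harris, T. E. (1952). First passage and recurrence distributions. *Trans. Amer. Math. Soc.* **73**, 471–486.

[13] Janson, S. (2023). On a central limit theorem in renewal theory. arXiv:2305.13229.

[14] Karlsen, H. A. and Tjøstheim, D. (2001). Nonparametric estimation in null recurrent time series. *Ann. Statist.* **29**, 372–416.

[15] Kasahara, Y. (1984). Limit theorems for Lévy processes and Poisson point processes and their applications to Brownian excursions. *J. Math. Kyoto Univ.* **24**, 521–538.

[16] Li, X., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

[17] Mason, D. M. (2005). The asymptotic distribution of self-normalized triangular arrays. *J. Theoret. Prob.* **18**, 853–870.
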